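\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{\bf Two-Friction Dissipative Gradient Descent Ascent:\\
Faster Linear Rates from a Saddle-Point Supply Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On strongly convex-strongly concave problems with condition number $\kappa$, the Dissipative Gradient Descent Ascent (DGDA) method of Zheng, Loizou, You and Mallada reduces the squared distance to the saddle point at the rate $1-\kappa^{-1}+\mathcal O(\kappa^{-2})$. We improve this rate under the same assumption. The tool is an inequality that compares the gradient of one player with the motion of the other. We apply it to DGDA with two different friction coefficients. Simultaneous updates give the rate $1-1.22\,\kappa^{-1}+\mathcal O(\kappa^{-2})$, and alternating updates give $1-1.68\,\kappa^{-1}+\mathcal O(\kappa^{-2})$. Both versions evaluate each partial gradient once per iteration, and neither needs the strong convexity modulus. The first rate is out of reach for optimistic gradient methods with constant steps. The second is out of reach for every method that moves in the span of past values of the saddle operator, even on quadratic problems.
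\end{abstract}

\section{Introduction}
First-order methods need order $\kappa\log(1/\varepsilon)$ gradient evaluations to solve a smooth strongly convex-strongly concave problem with condition number $\kappa$ \cite{ibrahim,zhz}. Extra-Gradient (EG) and Optimistic Gradient Descent Ascent (OGDA) attain this order \cite{mokhtari,azizian}. Finer bounds exist when the two players and their coupling have separate constants \cite{wangli,nonlinear}, but they return to order $\kappa$ when only $\kappa$ is given. What remains to be improved on this class is the constant $c$ in a rate $1-c/\kappa$.

Zheng, Loizou, You and Mallada \cite{dgda} obtained $c=1$ for DGDA, which damps Gradient Descent Ascent (GDA) by coupling each variable to a filtered copy of itself. Operator extrapolation \cite{kotsalis} and the anchored method SM-EAG+ \cite{yoonryu} have the same constant per gradient evaluation. Alternating methods also reach order $\kappa$ \cite{leechoyun,swa}. We know of no published guarantee with $c>1$ on the whole class. For quadratic objectives, Shugart and Altschuler \cite{sa} reach $c=2$. They also prove that $c\le 8/(3\sqrt3)\approx1.54$ for every \emph{symmetric} method, meaning one whose steps lie in the span of past values of the saddle operator.

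The usual analyses retain two facts about the objective: its saddle operator is strongly monotone, and it is Lipschitz. We use convexity and concavity directly. Our contributions are as follows.

\smallskip\noindent
\emph{1. A supply rate for saddle functions:} Lemma~\ref{lem:coupling} shows that the slack in the usual inequality with the saddle point controls differences of averaged gradients.

\smallskip\noindent
\emph{2. Better rates under the same assumption:} With two friction coefficients, DGDA attains $c=1.22$ with simultaneous updates (Theorem~\ref{thm:sim}) and $c=1.68$ with alternating updates (Theorem~\ref{thm:alt}). The guarantees are global and independent of the dimension.

\smallskip\noindent
\emph{3. Separation from earlier methods:} No choice of constant steps gives OGDA the first rate, and no symmetric method has the second (Corollary~\ref{cor:compare} and Table~\ref{tab:rates}).

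\smallskip\noindent
\emph{Outline:} Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:algorithm} presents the supply rate and the algorithm. Section~\ref{sec:analysis} states the convergence results, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\begin{table}[t]
\centering
\begin{tabular}{l|cc}
\hline
Method & Reference & $c$\\ \hline
EG & \cite{mokhtari,azizian} & $1/8$\\
OGDA & \cite{mokhtari,azizian} & $1/4$\\
Operator extrapolation, SM-EAG+ & \cite{kotsalis,yoonryu} & $1$\\
DGDA & \cite{dgda} & $1$\\
Two-friction DGDA, simultaneous & Theorem~\ref{thm:sim} & $\mathbf{1.22}$\\
Two-friction DGDA, alternating & Theorem~\ref{thm:alt} & $\mathbf{1.68}$\\ \hline
Limit for generalized OGDA & Corollary~\ref{cor:compare} & $<1.202$\\
Limit for all symmetric methods & \cite{sa} & $<1.54$\\ \hline
\end{tabular}
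\caption{Leading constants under Assumption~\ref{ass:main}. The squared distance decays like $(1-c/\kappa)^k$ after $k$ evaluations of each partial gradient.}
\label{tab:rates}
\end{table}

\section{Problem Formulation}\label{sec:problem}
We consider
\[
\min_{x\in\R^n}\max_{y\in\R^m}f(x,y),
\]
and write $z=(x,y)$ and $F(z)=(\nabla_xf(z),-\nabla_yf(z))$. Our only hypothesis is Assumption~1 of \cite{dgda}.

\begin{ass}[Strongly convex-strongly concave with Lipschitz gradient]\label{ass:main}
For some $0<\mu\le L$, the map $F$ is $L$-Lipschitz, and all the functions $f(\cdot,y)$ and $-f(x,\cdot)$ are $\mu$-strongly convex.
\end{ass}

The saddle point $z^*=(x^*,y^*)$ is then the unique zero of $F$. We put $f^*=f(z^*)$ and $\kappa=L/\mu$.

\begin{defn}[Leading constant]
A method attains the leading constant $c>0$ if, for every $f$ satisfying Assumption~\ref{ass:main}, its squared distance to $z^*$ after $k$ evaluations of $\nabla_xf$ and $k$ evaluations of $\nabla_yf$ is at most $C(\kappa)\,(1-c/\kappa+o(1/\kappa))^k$ times the squared distance of its initial state from equilibrium. Here $o(\cdot)$ refers to $\kappa\to\infty$.
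\end{defn}

\section{Two-Friction Dissipative Gradient Descent Ascent Algorithm}\label{sec:algorithm}

\subsection{Control Theory-Based Motivation}
A dissipativity proof adds up inequalities satisfied by the gradients, called supply rates, and bounds the sum by the decrease of a storage function \cite{lrp,hulessard,zblg}. The basic supply rates for a saddle problem are
\[
G^x(z)=\ip{\nabla_xf(z)}{x-x^*}-(f(z)-f^*),\qquad
G^y(z)=-\ip{\nabla_yf(z)}{y-y^*}+(f(z)-f^*).
\]
Each is at least $\frac\mu2\|z-z^*\|^2$, and their sum is $\ip{F(z)}{z-z^*}$.

Convergence is slow when these bounds are nearly tight. Take $\mu=0$ for intuition. If $G^x$ vanishes at several points, then $f(x^*,\cdot)$ is constant on the convex hull of their $y$-components. Over that hull, $f$ behaves near $x^*$ like a bilinear function. The Lipschitz bound should then hold between averages of points as well as between single points, and it should involve only the displacement in $y$. The next lemma makes this precise.

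Given points $z_1,\dots,z_r$ and a probability vector $\pi$, a subscript $\pi$ denotes an average:
\[
z_\pi=(x_\pi,y_\pi)=\sum_i\pi_iz_i,\qquad (a_\pi,b_\pi)=\sum_i\pi_iF(z_i),\qquad G^x_\pi=\sum_i\pi_iG^x(z_i),
\]
and likewise for $G^y_\pi$.

\begin{lem}[Saddle-point supply rate]\label{lem:coupling}
Let Assumption~\ref{ass:main} hold. Let $\pi,\pi'$ be probability vectors and $\bar z=(z_\pi+z_{\pi'})/2$. Then
\begin{align}
G^x_\pi+G^x_{\pi'}&\ge\mu\|\bar z-z^*\|^2+\frac1{4L}\|a_\pi-a_{\pi'}\|^2-\frac L4\|y_\pi-y_{\pi'}\|^2,\label{eq:cx}\\
G^y_\pi+G^y_{\pi'}&\ge\mu\|\bar z-z^*\|^2+\frac1{4L}\|b_\pi-b_{\pi'}\|^2-\frac L4\|x_\pi-x_{\pi'}\|^2.\label{eq:cy}
\end{align}
\end{lem}
\begin{proof}
See Appendix~\ref{app:coupling}.
\end{proof}

The proof adapts the auxiliary-point argument of the classical proof of cocoercivity. Inequalities for smooth saddle functions beyond the standard operator conditions are also studied by Krivchenko, Gasnikov and Kovalev \cite{kgk}.

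\subsection{The Algorithm}
For $\sigma\in\{0,1\}$, consider the following iteration.

\smallskip\noindent\textbf{Two-friction DGDA:}
\begin{equation}\label{eq:alg}
\begin{aligned}
x_{k+1}&=x_k-\eta\nabla_xf(x_k,y_k)-\rho(x_k-\hat x_k),&\hat x_{k+1}&=\hat x_k-\hat\rho(\hat x_k-x_k),\\
y_{k+1}&=y_k+\eta\nabla_yf(x_{k+\sigma},y_k)-\rho(y_k-\hat y_k),&\hat y_{k+1}&=\hat y_k-\hat\rho(\hat y_k-y_k).
\end{aligned}
\end{equation}
The updates are \emph{simultaneous} if $\sigma=0$ and \emph{alternating} if $\sigma=1$. We specify the coefficients through three numbers $(s,p,q)$:
\begin{equation}\label{eq:param}
\eta=\frac{sq}{pL},\qquad \rho=\frac1p-\frac1q,\qquad \hat\rho=\frac1q .
\end{equation}

\subsection{Key Properties and Related Algorithms}
For any sequence, write $\Delta v_k=v_{k+1}-v_k$. Set $\hat z_k=(\hat x_k,\hat y_k)$, $\tau=s(q-p)$, and
\[
g_k=\frac1L\bigl(\nabla_xf(x_k,y_k),-\nabla_yf(x_{k+\sigma},y_k)\bigr),\qquad
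e_k=\frac{\hat z_k-z_k}{sq},\qquad w_k=z_k+\tau e_k .
\]
Substitution in \eqref{eq:alg} gives
\begin{equation}\label{eq:filter}
g_k=pe_{k+1}-(p-1)e_k,\qquad \Delta z_k=-s\bigl(qe_{k+1}-(q-1)e_k\bigr),\qquad \Delta w_k=-sg_k .
\end{equation}
So $w_k$ accumulates the gradients with step $s/L$, and $e_k$ is a filtered gradient. The leading constant will be $2s$. The task is to make $s$ large while keeping the iteration stable on the whole class.

\smallskip\noindent\textbf{Differences with DGDA.}
The method of \cite{dgda} is the case $\sigma=0$, $\hat\rho=\rho$. Iteration \eqref{eq:alg} stores the same vectors and evaluates the same number of partial gradients.

\smallskip\noindent\textbf{Differences with OGDA.}
For $\sigma=0$ and $p=1$, \eqref{eq:filter} gives $e_{k+1}=g_k$. The iteration becomes the generalized OGDA of \cite{mokhtari},
\begin{equation}\label{eq:ogda}
z_{k+1}=z_k-\frac sLF(z_k)-\frac\tau L\bigl(F(z_k)-F(z_{k-1})\bigr).
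\end{equation}
In particular, the tuning $\rho=\hat\rho=1/2$ of \cite{dgda} is OGDA with step $\eta/2$. Both of our tunings have $p\ne1$.

\smallskip\noindent\textbf{Smoothed and alternating GDA.}
Separate coefficients for a variable and its filtered copy appear in Smoothed-GDA \cite{smoothed}, which was designed for nonconvex problems. Alternation is known to speed up GDA, alone or combined with extrapolation or negative momentum \cite{zwlg,leechoyun,swa}. We take both devices from this literature. The contribution here is the supply rate and the rates it certifies.

\section{Convergence Analysis}\label{sec:analysis}
As in \cite{dgda}, the error is measured by
\[
V_k=\|z_k-z^*\|^2+\|\hat z_k-z^*\|^2 .
\]
An \emph{absolute constant} does not depend on $f$, $\mu$, $L$, the dimensions, the initial state or $k$.

\subsection{Convergence Analysis for Simultaneous Updates}
\begin{thm}[Linear convergence, simultaneous case]\label{thm:sim}
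There are absolute constants $C$ and $\kappa_0$ with the following property. Under Assumption~\ref{ass:main}, iteration \eqref{eq:alg}--\eqref{eq:param} with $\sigma=0$ and $(s,p,q)=(0.61,\,0.972,\,1.74)$ satisfies, from every initial state and for all $k\ge0$,
\[
V_k\le C\Bigl(1-\frac{1.22}{\kappa+\kappa_0}\Bigr)^kV_0
=C\bigl(1-1.22\,\kappa^{-1}+\mathcal O(\kappa^{-2})\bigr)^kV_0 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

Here $(\eta L,\rho,\hat\rho)\approx(1.092,0.454,0.575)$. The method evaluates $F$ at one point per iteration, exactly as DGDA does. The proof applies Lemma~\ref{lem:coupling} to an iterate and the average of its two neighbors.

\subsection{Convergence Analysis for Alternating Updates}
The gain is larger when the players take turns. Inequality \eqref{eq:cx} involves only $\nabla_xf$, and \eqref{eq:cy} only $\nabla_yf$. Each can therefore be used at the points where that partial gradient is evaluated.

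\begin{thm}[Linear convergence, alternating case]\label{thm:alt}
There are absolute constants $C$ and $\kappa_0$ with the following property. Under Assumption~\ref{ass:main}, iteration \eqref{eq:alg}--\eqref{eq:param} with $\sigma=1$ and $(s,p,q)=(0.84,\,1.1,\,1.38)$ satisfies, from every initial state and for all $k\ge0$,
\[
V_k\le C\Bigl(1-\frac{1.68}{\kappa+\kappa_0}\Bigr)^kV_0
=C\bigl(1-1.68\,\kappa^{-1}+\mathcal O(\kappa^{-2})\bigr)^kV_0 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:alt}.
\end{proof}

Here $(\eta L,\rho,\hat\rho)\approx(1.054,0.184,0.725)$. Neither tuning uses $\mu$. The next corollary shows that a sharper analysis of the earlier methods named in it could not give these rates.

\begin{cor}[Comparison with known methods]\label{cor:compare}
\leavevmode
\begin{enumerate}
\item[(i)] If \eqref{eq:ogda}, with fixed real $s,\tau$ and arbitrary $z_0,z_{-1}$, attains the leading constant $c$, then $c<1.202$. Theorem~\ref{thm:sim} exceeds this limit.
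\item[(ii)] Consider a method with $z_k\in z_0+\operatorname{span}\{F(z_0),\dots,F(z_{k-1})\}$, whose coefficients may depend on $k$, $\mu$ and $L$. If it attains the leading constant $c$, then $c\le8/(3\sqrt3)<1.54$. Theorem~\ref{thm:alt} exceeds this limit.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:compare}. The limit in (ii) is due to \cite{sa}.
\end{proof}

\begin{rem}[Scope]
The improvement is in the leading term as $\kappa\to\infty$. We have not optimized $C$ and $\kappa_0$, and the values given by the proof are large. Theorem~\ref{thm:alt} counts partial gradients, and the two used in an iteration are taken at different points. If only the full vector $F$ can be evaluated, Theorem~\ref{thm:sim} is the relevant result.
\end{rem}

\section{Examples}\label{sec:examples}
Both examples are computed in closed form.

\subsection{Uncoupled problem}\label{sec:uncoupled}
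Let $f_0(x,y)=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$. For either $\sigma$, each coordinate and its filtered copy follow a linear recursion with characteristic polynomial
\begin{equation}\label{eq:chi}
\chi(\zeta)=(\zeta-1)(p\zeta-p+1)+\frac s\kappa(q\zeta-q+1).
\end{equation}
For both tunings and all $\kappa\ge1$,
\[
\chi(1)=\frac s\kappa>0,\qquad \chi(-1)\ge2(2p-1)-s(2q-1)>0,\qquad |\chi(0)|\le|p-1|+s(q-1)<p .
\]
By the Jury test, both roots lie in the open unit disc. As $\kappa\to\infty$, one root equals $1-s/\kappa+\mathcal O(\kappa^{-2})$. Hence $1.22$ and $1.68$ are the exact leading constants of our two methods.

\subsection{Strongly coupled problem}\label{sec:coupled}
Let $f(x,y)=\frac\mu2x^2+\sqrt{L^2-\mu^2}\,xy-\frac\mu2y^2$ on $\R^2$, which satisfies Assumption~\ref{ass:main}. From $\hat z_0=z_0\neq0$, one simultaneous step gives
\[
V_1/V_0=1-\eta\mu+\tfrac12\eta^2L^2 .
\]
For the step $\eta=1/(L+\mu)$ of \cite{dgda}, this ratio tends to $3/2$ as $\kappa\to\infty$. A prefactor $C>1$ is therefore necessary in Theorem~\ref{thm:sim}. It is also needed in the corresponding theorem of \cite{dgda}, which is stated without one. Table~\ref{tab:rates} compares the rates.

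\section{Conclusion and Future Work}\label{sec:conclusion}
Convexity and concavity give a supply rate that links the gradient of each player to the motion of the other. With it, a second friction coefficient raises the leading constant of DGDA from $1$ to $1.22$, and alternation raises it to $1.68$. We do not claim that either value is optimal among all methods. Finding the optimal constants under Assumption~\ref{ass:main}, and tuning the method for moderate $\kappa$, remain open.

\appendix
\section*{Appendix}
By translating and rescaling, we assume throughout that $z^*=0$, $f^*=0$ and $L=1$, so that $\mu=1/\kappa$. The gradient $\nabla f$ is then $1$-Lipschitz, and hence
\begin{equation}\label{eq:smooth}
|f(z')-f(z)-\ip{\nabla f(z)}{z'-z}|\le\tfrac12\|z'-z\|^2 .
\end{equation}
The letter $C$ denotes an absolute constant that may change from line to line. The decimals in Appendices~\ref{app:sim} and~\ref{app:alt} are exact.

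\section{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}
Fix $v\in\R^n$. Strong convexity of $f(\cdot,y_i)$ gives
\[
f(v,y_i)\ge-G^x(z_i)+\ip{\nabla_xf(z_i)}{v}+\tfrac\mu2\|v-x_i\|^2 .
\]
Average with weights $\pi$, using concavity of $f(v,\cdot)$ on the left and convexity of the squared norm on the right. Then repeat with $\pi'$ and $-v$. This yields
\begin{align*}
f(v,y_\pi)&\ge-G^x_\pi+\ip{a_\pi}{v}+\tfrac\mu2\|x_\pi-v\|^2,\\
f(-v,y_{\pi'})&\ge-G^x_{\pi'}-\ip{a_{\pi'}}{v}+\tfrac\mu2\|x_{\pi'}+v\|^2 .
\end{align*}
Write $\bar z=(\bar x,\bar y)$. The last terms of these two lines add up to at least $\mu\|\bar x\|^2$.

The midpoint of $(v,y_\pi)$ and $(-v,y_{\pi'})$ is $(0,\bar y)$. Apply \eqref{eq:smooth} at this midpoint in both directions. The linear terms cancel, so
\[
f(v,y_\pi)+f(-v,y_{\pi'})\le2f(0,\bar y)+\|v\|^2+\tfrac14\|y_\pi-y_{\pi'}\|^2 .
\]
The function $f(0,\cdot)$ is $\mu$-strongly concave with maximum $0$ at $0$, so $2f(0,\bar y)\le-\mu\|\bar y\|^2$. Combining these estimates,
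\[
G^x_\pi+G^x_{\pi'}\ge\mu\|\bar z\|^2+\ip{a_\pi-a_{\pi'}}{v}-\|v\|^2-\tfrac14\|y_\pi-y_{\pi'}\|^2 .
\]
The choice $v=(a_\pi-a_{\pi'})/2$ proves \eqref{eq:cx}. Applying \eqref{eq:cx} to $(y,x)\mapsto-f(x,y)$ proves \eqref{eq:cy}. \qed

\section{From a Dissipation Inequality to a Linear Rate}\label{app:rate}
This section applies to both tunings.

\subsection*{Remainders}
Let $\xi_k=(\|e_k\|^2+\|e_{k+1}\|^2)^{1/2}$. By \eqref{eq:filter}, $\|g_k\|+\|\Delta z_k\|\le C\xi_k$. The Lipschitz property and the update of $x$ give
\[
\|F(z_k)-g_k\|\le\|\Delta x_k\|\le C(\|F(z_k)\|+\|e_k\|).
\]
Hence $\xi_k$ and $\|F(z_k)\|+\|e_k\|$ are within absolute factors of each other. Since $\|F(z_{k+1})\|\le\|F(z_k)\|+\|\Delta z_k\|$ and $\|F(z_k)\|\le\|z_k\|$, it follows that
\begin{equation}\label{eq:compare}
\xi_{k+1}\le C\xi_k,\qquad C^{-1}V_k\le\|w_k\|^2+\xi_k^2\le CV_k .
\end{equation}

Call a sequence $X_k$ a \emph{remainder} if $|X_k|\le C\xi_k(\|w_k\|+\xi_k)$. By \eqref{eq:filter} and \eqref{eq:compare}, the shifted sequence $X_{k+1}$ is then a remainder too.

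Inner products of two vectors of norm at most $C\xi_k$ are remainders, and so is $\ip{g_k}{z_k}$. Lemma~\ref{lem:coupling} at a single point gives $G^x,G^y\ge0$, and hence $|f(z)|\le\|F(z)\|\,\|z\|$. Thus the values of $f$, $G^x$ and $G^y$ at $z_k$ and at $(x_{k+1},y_k)$ are remainders.

We write
\[
A_k\preceq B_k\quad\text{if}\quad A_k\le B_k+X_k-X_{k+1}\ \text{ for all $k\ge0$ and some remainder $X_k$}.
\]
This relation is transitive and additive. Within it, the index of any remainder term may be shifted.

\subsection*{Forms and symbols}
A \emph{form} is a finite sum $Q_k=\sum_{i,j\ge0}c_{ij}\ip{e_{k+i}}{e_{k+j}}$ whose real coefficients are absolute constants. Its \emph{symbol} is $\sum_{i,j}c_{ij}\cos((i-j)\omega)$, which we write as a polynomial in $u=2-2\cos\omega\in[0,4]$.

Two forms with the same symbol have the same total coefficient at each lag $|i-j|$. They differ only by index shifts, so they are interchangeable within $\preceq$.

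Applying $\Delta$ to both arguments of an inner product multiplies its symbol by $u$. From \eqref{eq:filter} we obtain these symbols:
\begin{equation}\label{eq:symbols}
\begin{array}{l|l}
\text{form}&\text{symbol}\\ \hline
\|g_k\|^2&P(u):=1+p(p-1)u\\
\|\Delta z_k\|^2&D(u):=s^2\bigl(1+q(q-1)u\bigr)\\
\ip{g_k}{e_k}&1-pu/2\\
\ip{g_k}{e_{k+1}}&1+(p-1)u/2\\
m_k:=\frac s2\|g_k\|^2-\tau\ip{g_k}{e_k}&M(u):=\frac s2P(u)-\tau(1-pu/2)\\
2m_k+\ip{g_k}{\Delta z_k}&-\tau(2-u/2)\\
\ip{\Delta g_k}{\Delta z_k}&uM(u)
\end{array}
\end{equation}
The last two rows use $\Delta z_k=-sg_k-\tau\Delta e_k$. The last row also uses that $\ip{\Delta g_k}{g_k}$ has symbol $-uP(u)/2$. Finally, $\Delta w_k=-sg_k$ and $z_k=w_k-\tau e_k$ give the identity
\begin{equation}\label{eq:energy}
2\ip{g_k}{z_k}=\frac1s\bigl(\|w_k\|^2-\|w_{k+1}\|^2\bigr)+2m_k .
\end{equation}

\begin{lem}\label{lem:rate}
Fix one of the two tunings, and a form $Q_k$ whose symbol is negative on $[0,4]$. Suppose that, for every $f$ satisfying Assumption~\ref{ass:main} and every trajectory, there are $r_k\ge0$ with $\|w_k\|\le r_k+C\xi_k$ and
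\begin{equation}\label{eq:target}
2\mu r_k^2\preceq\frac1s\bigl(\|w_k\|^2-\|w_{k+1}\|^2\bigr)+Q_k .
\end{equation}
Then $V_k\le C\bigl(1-\frac{2s}{\kappa+\kappa_0}\bigr)^kV_0$ with absolute constants $C$ and $\kappa_0$.
\end{lem}

\begin{proof}
\emph{Step 1: a storage function.} Choose $\epsilon>0$ so that the symbol of $Q_k+(\epsilon/s)\xi_k^2$ is still negative. By the Fej\'er--Riesz theorem, a nonnegative cosine polynomial equals $|\sum_jh_je^{\mathrm ij\omega}|^2$ for finitely many real $h_0,h_1,\dots$. Hence this form has the same symbol as some $-\|\sum_jh_je_{k+j}\|^2$, and $Q_k\preceq-(\epsilon/s)\xi_k^2$.

By \eqref{eq:target}, there is a remainder $X_k$ such that $\mathcal E_k=\|w_k\|^2+X_k$ satisfies
\begin{equation}\label{eq:decrease}
\mathcal E_k-\mathcal E_{k+1}\ge2s\mu r_k^2+\epsilon\xi_k^2 .
\end{equation}
For a large enough absolute constant $C_1$, the Cauchy--Schwarz inequality gives
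\[
\mathcal E_k\le(r_k+C_1\xi_k)^2\le\Bigl(\frac\kappa{2s}+\frac{C_1^2}\epsilon\Bigr)\bigl(2s\mu r_k^2+\epsilon\xi_k^2\bigr).
\]
Put $\kappa_0=2sC_1^2/\epsilon$, enlarging $C_1$ so that $\kappa_0\ge2$. Then
\begin{equation}\label{eq:contract}
\mathcal E_{k+1}\le\Bigl(1-\frac{2s}{\kappa+\kappa_0}\Bigr)\mathcal E_k .
\end{equation}

\emph{Step 2: trajectories that converge to zero.} Along such a trajectory $\mathcal E_k\to0$, because $|\mathcal E_k|\le CV_k$. By \eqref{eq:decrease}, $\mathcal E_k\ge0$ for all $k$, and then $\mathcal E_k\ge\epsilon\xi_k^2$. The bound on $X_k$ also gives $\mathcal E_k\ge\frac12\|w_k\|^2-C\xi_k^2$. With \eqref{eq:compare}, these two bounds imply $V_k\le C\mathcal E_k$. The claimed estimate now follows from \eqref{eq:contract}.

\emph{Step 3: every trajectory converges to zero.} We use a homotopy argument, as in \cite{mr}. For $t\in[0,1]$ let $f_t=(1-t)f_0+tf$, with $f_0$ from Section~\ref{sec:uncoupled}. Each $f_t$ satisfies Assumption~\ref{ass:main} with the same $\mu$ and $L=1$, and has saddle point $0$ and saddle value $0$.

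Let $T_t$ be the map that performs one iteration for $f_t$ on the state $Z=(z,\hat z)$. The saddle operators of $f_t$ and $f_{t'}$ differ at $z$ by at most $2|t-t'|\,\|z\|$. So there is an absolute constant $\Lambda\ge1$ such that $T_t$ is $\Lambda$-Lipschitz, $T_t(0)=0$, and $\|T_t(Z)-T_{t'}(Z)\|\le\Lambda|t-t'|\,\|Z\|$. By induction on $N$,
\[
\|T_t^N(Z)-T_{t'}^N(Z)\|\le N\Lambda^N|t-t'|\,\|Z\| .
\]

Call $t$ \emph{good} if every trajectory of $T_t$ tends to zero. By Step~2, there is an $N$, depending only on $\kappa$, such that $\|T_t^N(Z)\|\le\frac14\|Z\|$ for all good $t$ and all $Z$. If $t$ is good and $|t'-t|\le1/(4N\Lambda^N)$, then $\|T_{t'}^N(Z)\|\le\frac12\|Z\|$ for all $Z$, so $t'$ is good. Section~\ref{sec:uncoupled} shows that $0$ is good. After finitely many such steps, $1$ is good.
\end{proof}

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}
Here $g_k=F(z_k)$. In Lemma~\ref{lem:coupling}, let $\pi$ put mass $1$ on $z_{k+1}$, and let $\pi'$ put mass $1/2$ on each of $z_k$ and $z_{k+2}$. Adding \eqref{eq:cx} and \eqref{eq:cy} gives
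\[
\tfrac12\ip{g_k}{z_k}+\ip{g_{k+1}}{z_{k+1}}+\tfrac12\ip{g_{k+2}}{z_{k+2}}
\ge2\mu r_k^2+\tfrac1{16}\bigl(\|\Delta^2g_k\|^2-\|\Delta^2z_k\|^2\bigr),
\]
where $r_k=\frac14\|z_k+2z_{k+1}+z_{k+2}\|$. By \eqref{eq:filter} and \eqref{eq:compare}, $\|w_k\|\le r_k+C\xi_k$.

Shift indices, and add $7/8$ times the Lipschitz inequality $\|\Delta z_k\|^2-\|\Delta g_k\|^2\ge0$:
\[
2\mu r_k^2\preceq2\ip{g_k}{z_k}+\tfrac78\bigl(\|\Delta z_k\|^2-\|\Delta g_k\|^2\bigr)+\tfrac1{16}\bigl(\|\Delta^2z_k\|^2-\|\Delta^2g_k\|^2\bigr).
\]
By \eqref{eq:energy} and \eqref{eq:symbols}, this is \eqref{eq:target} for a form with symbol
\[
S(u)=2M(u)+\frac{14+u}{16}\bigl(D(u)-uP(u)\bigr).
\]
For $(s,p,q)=(0.61,0.972,1.74)$ we have $\tau=0.46848$ and
\[
P=1-0.027216\,u,\qquad D=0.3721+0.47911596\,u,\qquad 2M=-0.32696+0.4387608\,u .
\]
Therefore
\begin{align*}
-1000\,S(u)&=1.3725-6.243515\,u+8.7412525\,u^2-1.701\,u^3\\
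&=1.701\,(4-u)(u-0.44)^2+0.0552456+0.0733186\,u+0.4403725\,u^2,
\end{align*}
which is positive on $[0,4]$. Lemma~\ref{lem:rate} applies with $2s=1.22$. \qed

\section{Proof of Theorem~\ref{thm:alt}}\label{app:alt}
Let $z_k'=(x_{k+1},y_k)$. The method evaluates $g_k=(a_k,b_k)$. The proof also uses a vector $g_k'=(a_k',b_k')$ that the method does not evaluate:
\[
a_k=\nabla_xf(z_k),\qquad b_k=-\nabla_yf(z_k'),\qquad a_k'=\nabla_xf(z_k'),\qquad b_k'=-\nabla_yf(z_{k+1}).
\]
The last formula also defines $b'_{-1}$.

\smallskip\noindent\emph{Step 1: the supply rate.} Apply \eqref{eq:cx} to the two points $z_k,z_{k+1}$, and \eqref{eq:cy} to the two points $z_k',z_{k+1}'$. With $r_k=\frac12\min\{\|z_k+z_{k+1}\|,\|z_k'+z_{k+1}'\|\}$, we get
\begin{align*}
G^x(z_k)+G^x(z_{k+1})&\ge\mu r_k^2+\tfrac14\|\Delta a_k\|^2-\tfrac14\|\Delta y_k\|^2,\\
G^y(z_k')+G^y(z_{k+1}')&\ge\mu r_k^2+\tfrac14\|\Delta b_k\|^2-\tfrac14\|\Delta x_{k+1}\|^2 .
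\end{align*}
Again $\|w_k\|\le r_k+C\xi_k$. By definition, $G^x(z_k)+G^y(z_k')=\ip{g_k}{z_k}+f(z_k')-f(z_k)$. Adding the two inequalities and shifting indices gives
\begin{equation}\label{eq:alt1}
2\mu r_k^2\preceq2\ip{g_k}{z_k}+\bigl[2f(z_k')-f(z_k)-f(z_{k+1})\bigr]+\tfrac14\bigl(\|\Delta z_k\|^2-\|\Delta g_k\|^2\bigr).
\end{equation}

\smallskip\noindent\emph{Step 2: the function values.} For all $z,z'$ and all $\beta\ge1/4$,
\begin{equation}\label{eq:trap}
f(z')-f(z)\le\tfrac12\ip{\nabla f(z)+\nabla f(z')}{z'-z}+\beta\bigl(\|z'-z\|^2-\|\nabla f(z')-\nabla f(z)\|^2\bigr).
\end{equation}
For $\beta=1/4$ this is the interpolation inequality for smooth functions \cite{thg}. To obtain it, take $v=\frac12(z+z'+\nabla f(z')-\nabla f(z))$, and use \eqref{eq:smooth} to bound $f(v)$ from below at $z'$ and from above at $z$. Larger $\beta$ are allowed because the last bracket is nonnegative.

Apply \eqref{eq:trap} with $z'=z_k'$, first for $z=z_k$ and then for $z=z_{k+1}$:
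\begin{align*}
f(z_k')-f(z_k)&\le\tfrac12\ip{a_k+a_k'}{\Delta x_k}+\beta\bigl(\|\Delta x_k\|^2-\|a_k'-a_k\|^2-\|b_k-b_{k-1}'\|^2\bigr),\\
f(z_k')-f(z_{k+1})&\le\tfrac12\ip{b_k+b_k'}{\Delta y_k}+\beta\bigl(\|\Delta y_k\|^2-\|b_k'-b_k\|^2-\|a_{k+1}-a_k'\|^2\bigr).
\end{align*}
The term $\|b_k-b_{k-1}'\|^2\le\|\Delta x_k\|^2$ is a remainder, so it may be shifted to $\|b_{k+1}-b_k'\|^2$. Writing $g_k'=g_k+\frac12\Delta g_k+v_k$, we obtain
\begin{align*}
2f(z_k')&-f(z_k)-f(z_{k+1})\\
&\preceq\tfrac12\ip{g_k+g_k'}{\Delta z_k}+\beta\bigl(\|\Delta z_k\|^2-\|g_k'-g_k\|^2-\|g_{k+1}-g_k'\|^2\bigr)\\
&=\ip{g_k+\tfrac14\Delta g_k}{\Delta z_k}+\beta\|\Delta z_k\|^2-\tfrac\beta2\|\Delta g_k\|^2+\tfrac12\ip{v_k}{\Delta z_k}-2\beta\|v_k\|^2\\
&\le\ip{g_k+\tfrac14\Delta g_k}{\Delta z_k}+\Bigl(\beta+\frac1{32\beta}\Bigr)\|\Delta z_k\|^2-\tfrac\beta2\|\Delta g_k\|^2 .
\end{align*}

\smallskip\noindent\emph{Step 3: the symbol.} Take $\beta=5/16$ and substitute in \eqref{eq:alt1}:
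\[
2\mu r_k^2\preceq2\ip{g_k}{z_k}+\ip{g_k}{\Delta z_k}+\tfrac14\ip{\Delta g_k}{\Delta z_k}+\tfrac{53}{80}\|\Delta z_k\|^2-\tfrac{13}{32}\|\Delta g_k\|^2 .
\]
By \eqref{eq:energy} and \eqref{eq:symbols}, this is \eqref{eq:target} for a form with symbol
\[
S(u)=-\tau(2-u/2)+\tfrac14uM(u)+\tfrac{53}{80}D(u)-\tfrac{13}{32}uP(u).
\]
For $(s,p,q)=(0.84,1.1,1.38)$ we have $\tau=0.2352$ and
\[
P=1+0.11\,u,\qquad D=0.7056+0.37001664\,u,\qquad M=0.1848+0.17556\,u .
\]
Therefore
\[
-1000\,S(u)=2.94-2.686024\,u+0.7975\,u^2 .
\]
This is positive for every $u$, since $2.686024^2<7.22<9.3786=4\cdot2.94\cdot0.7975$. Lemma~\ref{lem:rate} applies with $2s=1.68$. \qed

\section{Proof of Corollary~\ref{cor:compare}}\label{app:compare}
(i) On $f_0$, iteration \eqref{eq:ogda} has a characteristic root $1-s/\kappa+\mathcal O(\kappa^{-2})$. Hence $c\le2s$, and in particular $s>0$.

On the example of Section~\ref{sec:coupled}, $F$ is linear and has an eigenvalue that tends to $\mathrm i$ as $\kappa\to\infty$. The method converges for all large $\kappa$. By continuity, both roots of $\zeta^2+\alpha_1\zeta+\alpha_0$ lie in the closed unit disc, where
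\[
\alpha_1=-1+\mathrm i(s+\tau),\qquad \alpha_0=-\mathrm i\tau .
\]
The Schur--Cohn test, used for bilinear games in \cite{zhangyu}, then gives $|\alpha_1-\alpha_0\bar\alpha_1|\le1-|\alpha_0|^2$. This says that $|\tau|\le1$ and $(1-\tau^2-s\tau)^2+s^2\le(1-\tau^2)^2$. Dividing by $s>0$ and rearranging,
\[
s\le\frac{2\tau(1-\tau^2)}{1+\tau^2}.
\]
On $[-1,1]$ the right side is largest at $\tau=(\sqrt5-2)^{1/2}$, where it is less than $0.601$. So $c<1.202$.

\smallskip\noindent
(ii) By \cite[Theorem~3.1]{sa}, for every such method and every $k$ there is a quadratic $f$ satisfying Assumption~\ref{ass:main} with
\[
\|z_k-z^*\|\ge\exp\Bigl(-\Bigl(\frac4{3\sqrt3}+o(1)\Bigr)\frac k\kappa\Bigr)\|z_0-z^*\| ,
\]
where $o(1)$ depends only on $\kappa$. Square this bound and take $k$-th roots. Letting $k\to\infty$ and then $\kappa\to\infty$ gives $c\le8/(3\sqrt3)$. \qed

\end{document}
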